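\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\THR}{\mathrm{THR}}
\newcommand{\PUB}{\mathrm{PUB}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Optimal Dynamic Mechanisms for Flexible Consumers without Hazard Rate Conditions, and the Logarithmic Value of Hidden Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller receives random numbers of durable goods of $k$ varieties over $T$ time steps. It sells them to consumers who privately know their valuations and which varieties they accept. Navabi and Nayyar found the revenue maximizing Bayesian incentive compatible and individually rational mechanism for impatient consumers whose hazard rates increase in both valuation and flexibility. We remove the hazard rate condition. Types are independent, valuations are bounded and non-negative, and flexibility still cannot be over-reported, but the type distributions are otherwise arbitrary. We show that the optimal revenue over randomized mechanisms is the minimum, over flows between flexibility levels, of the value of a dynamic program. An optimal allocation rule is the limit of exactly implementable rules computed by smoothed versions of that program. This result also covers non-nested flexibility, demands for bundles, and private arrival and departure times within cohorts of known size. For impatient consumers with nested flexibility, we then prove that threshold mechanisms, which are optimal under the hazard rate condition, lose a factor $\Theta(\log k)$ in the worst case without it. The lower bound applies to every mechanism that stays incentive compatible and individually rational when the supply is disclosed. With deterministic supply the loss is at most a constant factor.
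\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a cloud provider whose machines become free at random times. Some clients need the largest machines, while others can run on any machine above a modest size. The provider must decide whom to serve now and which machines to hold back, and it knows neither a client's willingness to pay nor its true requirements. The owner of intermittently available frequency bands is in the same position when secondary users have private minimum bandwidths. In both markets a flexible consumer can pretend to be inflexible, and this limits how far the seller can price the two kinds of consumer differently.

Navabi and Nayyar \cite{NN20} model these markets with $k$ varieties of goods. A consumer of flexibility level $j$ accepts any of the first $j$ varieties and stays for one time step. Their main theorem states that revenue is maximized by running a dynamic program on Myerson's virtual valuations and charging threshold prices. It requires the hazard rate of the valuation to increase in both the valuation and the flexibility level \cite[Assumption 2]{NN20}. Flexible consumers must therefore have stochastically lower valuations, and the incentive constraints between levels can be ignored. This excludes, for instance, a market in which the most valuable jobs are also the most portable.

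In this paper we study the problem when those constraints matter. We keep independent types, bounded valuations and the restriction that flexibility cannot be over-reported. We obtain the following results.

\textit{1. An optimal mechanism for arbitrary distributions (Theorem \ref{thm:opt}).} We replace Myerson's virtual valuations by monotone functions generated by a \emph{flow} from more flexible to less flexible types. The optimal revenue is the least value of the resulting dynamic program over all feasible flows, and the minimum is attained. This identity does not yet give a mechanism, because ties can have positive probability and must be broken in a way that preserves incentives. We resolve them by smoothing the dynamic program. Each smoothed solution is exactly implementable, and these solutions converge to an optimal allocation rule, which may be randomized. The theorem also covers the extensions proposed in the conclusion of \cite{NN20}, in the form specified in Section \ref{sec:form}: patient consumers, private arrival and departure times, and demands for several goods.

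\textit{2. The reach of ordinary virtual valuations (Corollary \ref{cor:zero}).} In the model of \cite{NN20} with positive densities, no flow is needed if the positive parts of the ironed virtual valuations are ordered by flexibility. Every such distribution that violates this ordering needs a flow in some market.

\textit{3. The loss of threshold mechanisms (Theorem \ref{thm:gap}).} In the model of \cite{NN20} with arbitrary distributions, sequential posted prices earn an $\Omega(1/\log k)$ fraction of the optimal revenue. This order is the best possible for threshold mechanisms, and even for randomized mechanisms that disclose the supply. Under the hazard rate condition the seller gains nothing by concealing its supply. Without the condition, concealment is worth a factor $\Theta(\log k)$ in the worst case.

\subsection{Prior Work}
We group the closest work by the feature it shares with our problem.

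\subsubsection{Auctions under Hazard Rate Orderings}
Myerson \cite{Mye81} introduced virtual valuations and ironing for one-dimensional types. Hazard rate orderings have been used to extend his solution to private bundles \cite{AH10}, private arrival and departure times \cite{PV13}, and private flexibility \cite{NN16,NN20}. These works give conditions under which a relaxed solution satisfies the omitted constraints. We impose the constraints.

\subsubsection{Dynamic Auctions with Binding Deadline Constraints}
Mierendorff \cite{Mie16} shows that the incentive constraint for a private deadline can bind, and solves this case for one good, two periods and two buyers. Deb and Pai \cite{DP13} treat a fixed stock of identical units with private deadlines. They attach dual multipliers to monotonicity constraints in the seller's dynamic program, which is the closest dynamic precedent for Theorem \ref{thm:opt}. Our model has heterogeneous goods, random replenishment and partially ordered requirements.

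\subsubsection{Duality for Optimal Mechanisms}
Fiat et al.\ \cite{FGKK16} solve the problem of one buyer with nested requirements and no supply constraint. Devanur et al.\ \cite{DGSSW20} study its partially ordered version. Our flows are the multipliers of those papers, in the interpretation of Cai, Devanur and Weinberg \cite{CDW16}. For many bidders with finitely many types, Cai, Daskalakis and Weinberg \cite{CDW12} reduce revenue maximization to virtual welfare maximization under general feasibility constraints. With finitely many types, the identity in Theorem \ref{thm:opt}(i) is an instance of linear programming duality in the spirit of \cite{CDW12,CDW16}. Kolesnikov et al.\ \cite{KSTZ22} prove strong duality for static auctions with additive bidders and continuous types. Theorem \ref{thm:opt} gives attained multipliers, monotone integrable virtual valuations and a specified optimal rule in a dynamic market with arbitrary distributions. The smoothed recursion we use is classical \cite{Rus87}, and entropy regularization has been used in Bayesian mechanism design by Dughmi et al.\ \cite{DHKN17}.

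\subsubsection{Posted Prices and Concealed Information}
Feldman, Gravin and Lucier \cite{FGL15} price each good at a fraction of its contribution to a benchmark. We borrow this idea to set reserves. Fu et al.\ \cite{FLLT18} quantify the gain from concealing a signal that is correlated with the buyer's valuation. In Theorem \ref{thm:gap} the concealed information is independent of all types. Babaioff, Blumrosen and Roth \cite{BBR09} study welfare guarantees for identical goods with unknown supply, whereas our bounds concern Bayesian revenue and depend on the number of varieties.

\subsection{Notations}
We write $x^+=\max(x,0)$, $x_{1:t}=(x_1,\ldots,x_t)$, and $\one\{\cdot\}$ for an indicator. $F(p-)$ is the left limit of $F$ at $p$, and $\inf\emptyset=\infty$. All functions and measures are Borel.

\section{Problem Formulation}\label{sec:form}
At time $t\in\{1,\ldots,T\}$ the seller receives $X_t^j$ goods of variety $j\in\{1,\ldots,k\}$, and a cohort of $N_t$ consumers is formed. These random variables are bounded and mutually independent. Unsold goods remain in stock. Let $\lambda_t(n)=\Pr(N_t=n)$.

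A \emph{position} is a triple $i=(t,n,\ell)$ with $1\le\ell\le n$ and $\lambda_t(n)>0$. It is \emph{occupied} when $N_t=n$, and it then stands for the $\ell$th consumer of cohort $t$.

\subsection{Consumer Flexibility and Consumer Type}
A \emph{delivery} is a bundle of goods together with a time at which it is handed over. A \emph{flexibility class} $b$ for cohort $t$ consists of an arrival time $t^A(b)\in\{t,\ldots,T\}$ and a finite set $D(b)$ of acceptable deliveries, none earlier than $t^A(b)$. Classes are partially ordered by
\[
c\preceq b\quad\Longleftrightarrow\quad t^A(c)\ge t^A(b)\ \text{ and }\ D(c)\subseteq D(b).
\]
Position $i$ has a type $(\theta_i,b_i)\in[0,1]\times\mathcal B_i$, where $\mathcal B_i$ is a finite set of classes. The consumer obtains $\theta_i$ if it receives a delivery in $D(b_i)$, and its utility is this amount minus its payment. Types are independent across positions and of the cohort sizes and supplies. All distributions are common knowledge. The joint distribution of $\theta_i$ and $b_i$ is arbitrary, so atoms, gaps and singular parts are allowed.

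\begin{defn}
In the \emph{basic model} the classes are the levels $1\prec\cdots\prec k$. A consumer of cohort $t$ and level $j$ arrives at time $t$ and accepts one good of any variety $l\le j$ at that time only. All positions of cohort $t$ have the same type distribution.
\end{defn}

The basic model is that of \cite{NN20}, with non-negative valuations scaled to $[0,1]$. In the general model, a departure time is the last time that occurs in $D(b)$. A fixed population with independent private arrival times is a single cohort formed at time 1.

\subsection{Direct Mechanisms}
\begin{assum}\label{as:rep}
Reports and information are restricted as follows.
\begin{enumerate}[(i)]
\item A consumer of class $b$ at position $i$ makes one report $(r,c)\in[0,1]\times\mathcal B_i$ with $c\preceq b$, and makes it at time $t^A(c)$.
\item When it reports, it knows only its own type and position.
\item The seller observes $N_t$ and $X_t^1,\ldots,X_t^k$ at time $t$. It learns about a type only from the report or its absence.
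\end{enumerate}
\end{assum}
In the basic model these are the reporting and information assumptions of \cite{NN20}.

\subsection{Feasible Allocations and Mechanism Setup}
The history $h_t$ lists the cohort sizes, supplies and reports up to time $t$, and the allocations before time $t$. We write $H_t$ for the random history. A feasible allocation $A$ serves some of the unserved consumers who have reported. Each receives a time-$t$ delivery acceptable to its reported class, and the total must not exceed the stock. We write $i\in A$ if $A$ serves $i$. The set $\mathcal S(h_t)$ of feasible allocations is finite, contains the empty allocation, and does not depend on reported valuations.

An allocation rule $q$ specifies a probability distribution $q_t(\cdot\,|\,h_t)$ on $\mathcal S(h_t)$ for each history. A mechanism consists of an allocation rule and a payment rule. We say that two rules \emph{agree almost surely} if, under truthful reporting, they induce the same joint law of cohort sizes, supplies, types and allocations.

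\subsection{Incentive Compatibility and Individual Rationality}
A \emph{label} is a pair $\sigma=(i,b)$ with $b\in\mathcal B_i$. We write $(i,c)\preceq(i,b)$ if $c\preceq b$. Labels of different positions are incomparable. Suppose that $i$ is occupied and reports $(r,b)$ while all other consumers are truthful. Let $Q_\sigma(r)$ be the probability that $i$ is served and $P_\sigma(r)$ its expected payment. A mechanism is Bayesian incentive compatible (BIC) and individually rational (IR) if
\begin{equation}\label{eq:bic}
\theta Q_\sigma(\theta)-P_\sigma(\theta)\ \ge\ \big(\theta Q_\tau(r)-P_\tau(r)\big)^+
\qquad\text{for all }\theta,r\in[0,1],\ \tau\preceq\sigma .
\end{equation}

\subsection{Expected Revenue Maximization}
For $\sigma=(i,b)$ define the measure $\mu_\sigma(\cdot)=\Pr(i\text{ is occupied},\ b_i=b,\ \theta_i\in\cdot)$, and let $m_\sigma$ be its mass. Let $\Sigma$ be the set of labels with $m_\sigma>0$. Sums over labels run over $\Sigma$. For $\sigma\in\Sigma$, let $\Theta_\sigma$ be the support of $\mu_\sigma$ and $F_\sigma$ the distribution function of $\mu_\sigma/m_\sigma$. The seller's problem is
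\[
\OPT=\sup\ \sum_\sigma\int P_\sigma\,d\mu_\sigma\qquad\text{subject to \eqref{eq:bic}}.
\]

\section{Characterization of BIC and IR Mechanisms}
Let $q$ be an allocation rule and $U=(U_\sigma)_{\sigma\in\Sigma}$ a family of functions on $[0,1]$. We call $(q,U)$ \emph{admissible} if every $U_\sigma$ is non-negative, non-decreasing, convex and 1-Lipschitz, and for $\mu_\sigma$-almost every $\theta$
\begin{equation}\label{eq:sub}
U_\sigma(z)\ge U_\sigma(\theta)+(z-\theta)Q_\sigma(\theta)\qquad\text{for all }z\in[0,1].
\end{equation}
An admissible pair is \emph{ordered} if
\begin{equation}\label{eq:ord}
U_\sigma\ge U_\tau\ \text{ on }\Theta_\sigma\qquad\text{whenever }\tau\prec\sigma\text{ in }\Sigma .
\end{equation}
Define $\Rev(q,U)=\sum_\sigma\int\big(\theta Q_\sigma(\theta)-U_\sigma(\theta)\big)\,\mu_\sigma(d\theta)$.

\begin{lemma}\label{lem:bic}
\begin{enumerate}[(i)]
\item If a mechanism with allocation rule $q$ is BIC and IR, then its revenue equals $\Rev(q,U)$ for some ordered pair $(q,U)$.
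\item For every ordered pair $(q,U)$ there is a BIC and IR mechanism whose allocation rule agrees with $q$ almost surely and whose interim payments are $\theta Q_\sigma(\theta)-U_\sigma(\theta)$ almost everywhere. In this mechanism a truthful consumer never has negative realized utility.
\end{enumerate}
\begin{proof}
See Appendix \ref{app:bic}.
\end{proof}
\end{lemma}

The proof of (i) uses \eqref{eq:bic} only on the supports. Restricting valuations to a subinterval containing the supports, as in \cite{NN20}, therefore leaves $\OPT$ unchanged.

We call $q$ \emph{implementable} if some pair $(q,U)$ is ordered. Its \emph{largest payments} are those of Lemma \ref{lem:bic}(ii) for a $U$ that minimizes $\sum_\sigma\int U_\sigma\,d\mu_\sigma$ among such pairs. These are explicit when every $F_\sigma$ has a density that is positive exactly on a common interval $[\theta^{\min},\theta^{\max}]$. In that case \eqref{eq:sub} determines $U_\sigma$ on the interval up to a constant. Taking the least constants allowed by non-negativity and \eqref{eq:ord} gives
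\begin{align}
P_\sigma(\theta)&=\theta Q_\sigma(\theta)-\int_{\theta^{\min}}^{\theta}Q_\sigma(z)\,dz-s_\sigma,\label{eq:pay}\\
s_\sigma&=\max_{\tau\prec\sigma}\ \max_{\theta\in[\theta^{\min},\theta^{\max}]}\Big(s_\tau+\int_{\theta^{\min}}^{\theta}\big(Q_\tau(z)-Q_\sigma(z)\big)\,dz\Big),\notag
\end{align}
where $\tau$ ranges over $\Sigma$ and $s_\sigma=0$ for the minimal labels of $\Sigma$.

\section{Revenue Maximization and Virtual Valuations}
A \emph{flow} $\Lambda$ assigns a finite non-negative measure $\Lambda_{\sigma\tau}$ on $\Theta_\sigma$ to each pair $\tau\prec\sigma$ in $\Sigma$. It is a multiplier for \eqref{eq:ord}. The net outflow from $\sigma$ is the signed measure
\[
\Delta_\sigma=\sum_{\tau\prec\sigma}\Lambda_{\sigma\tau}-\sum_{\sigma'\succ\sigma}\Lambda_{\sigma'\sigma}.
\]
Let $\mathcal L$ be the set of \emph{feasible} flows, those with $\Delta_\sigma([0,1])\le m_\sigma$ for all $\sigma$. The Lagrangian is
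\[
L(q,U,\Lambda)=\Rev(q,U)+\sum_{\tau\prec\sigma}\int(U_\sigma-U_\tau)\,d\Lambda_{\sigma\tau}
=\Rev(q,U)+\sum_\sigma\int U_\sigma\,d\Delta_\sigma .
\]

We apply Myerson's ironing to the Lagrangian. The pairs of a quantile $u$ and a corresponding price $p$ form the compact set
\[
\Gamma_\sigma=\{(u,p)\in[0,1]^2: F_\sigma(p-)\le u\le F_\sigma(p)\}.
\]
On this set define the adjusted revenue curve
\[
R_\sigma(u,p)=p(1-u)+\frac1{m_\sigma}\int(z-p)^+\,\Delta_\sigma(dz).
\]
Let $\bar R_\sigma$ be the least concave function on $[0,1]$ with $\bar R_\sigma(u)\ge R_\sigma(u,p)$ on $\Gamma_\sigma$, and let $\bar R'_\sigma$ be its right derivative. The \emph{virtual valuation generated by $\Lambda$} is
\begin{equation}\label{eq:w}
w^\Lambda_\sigma(\theta)=-\bar R_\sigma'\Big(\frac{F_\sigma(\theta-)+F_\sigma(\theta)}2\Big).
\end{equation}
The argument of $\bar R'_\sigma$ is 0 or 1 only on a $\mu_\sigma$-null set. There we set $w^\Lambda_\sigma$ to 0 or 1, respectively. For $\sigma\notin\Sigma$ we set $w_\sigma^\Lambda=0$.

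The zero flow gives Myerson's ironed virtual valuations. If $F_\sigma$ has a positive density $f_\sigma$ and no ironing is needed, then almost everywhere
\begin{equation}\label{eq:wsmooth}
w^\Lambda_\sigma(\theta)=\theta-\frac{1-F_\sigma(\theta)}{f_\sigma(\theta)}+\frac{\Delta_\sigma((\theta,1])}{m_\sigma f_\sigma(\theta)},
\end{equation}
as in the single-buyer formula of \cite{DGSSW20}. The expected virtual surplus of a rule is
\[
J^\Lambda(q)=\sum_\sigma\int w^\Lambda_\sigma Q_\sigma\,d\mu_\sigma .
\]

\begin{lemma}\label{lem:iron}
Let $\Lambda\in\mathcal L$.
\begin{enumerate}[(i)]
\item Each $w_\sigma^\Lambda$ is $\mu_\sigma$-integrable and non-decreasing on a set of full measure.
\item Every admissible pair satisfies $L(q,U,\Lambda)\le J^\Lambda(q)$.
\item If each $Q_\sigma$ is almost everywhere a non-decreasing function of $w^\Lambda_\sigma$, then equality holds in (ii) for some admissible pair $(q,U)$.
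\end{enumerate}
\begin{proof}
See Appendix \ref{app:iron}.
\end{proof}
\end{lemma}

\section{Solution to the Stochastic Control Problem}
Fix $\Lambda\in\mathcal L$ and $\eps\ge0$. Starting from $V_{T+1}=0$, define
\begin{align}
G_t(h_t,A)&=\sum_{i\in A}w^\Lambda_{(i,b_i)}(\theta_i)+\E\big[V_{t+1}(H_{t+1})\,\big|\,h_t,A\big],\label{eq:G}\\
V_t(h_t)&=\begin{cases}
\max_{A\in\mathcal S(h_t)}G_t(h_t,A),&\eps=0,\\[2pt]
\eps\ln\sum_{A\in\mathcal S(h_t)}\exp\big(G_t(h_t,A)/\eps\big),&\eps>0.
\end{cases}\label{eq:V}
\end{align}
Here $(\theta_i,b_i)$ is the report of $i$ in $h_t$. The expectation assumes truthful future reports, with the type of each silent consumer conditioned on its not having arrived. If that event has probability zero, the position is treated as empty. Let
\[
W_\eps(\Lambda)=\E[V_1(H_1)].
\]
For $\eps>0$ the program defines the allocation rule
\begin{equation}\label{eq:logit}
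q^{\Lambda,\eps}_t(A\,|\,h_t)=\exp\Big(\frac{G_t(h_t,A)-V_t(h_t)}{\eps}\Big).
\end{equation}
The rule $q^{\Lambda,0}$ selects the first maximizer of $G_t(h_t,\cdot)$ in a fixed order. The order groups allocations by the set of consumers served and lists smaller sets first. In the basic model with $\eps=0$, \eqref{eq:G}--\eqref{eq:V} is the dynamic program of \cite{NN20} with $w^\Lambda$ in place of the ordinary virtual valuations.

The entropy of a rule is $\Ent(q)=-\E\sum_t\ln q_t(A_t\,|\,H_t)$. It lies in $[0,M]$, where $M$ is the logarithm of the number of possible allocation sequences $A_{1:T}$.

\begin{lemma}\label{lem:dp}
Let $\Lambda\in\mathcal L$ and $\eps\ge0$.
\begin{enumerate}[(i)]
\item $W_\eps(\Lambda)=\max_q\{J^\Lambda(q)+\eps\Ent(q)\}$. For $\eps=0$, the maximizers are the rules that almost surely select maximizers of $G_t$. For $\eps>0$, they are the rules that agree almost surely with $q^{\Lambda,\eps}$.
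\item Under $q^{\Lambda,\eps}$, each $Q_\sigma$ with $\sigma\in\Sigma$ is a non-decreasing function of $w^\Lambda_\sigma$.
\end{enumerate}
\begin{proof}
See Appendix \ref{app:dp}.
\end{proof}
\end{lemma}

\section{The Optimal Mechanism}
By Lemmas \ref{lem:bic}--\ref{lem:dp}, $W_0(\Lambda)$ bounds the optimal revenue for every feasible flow. The next theorem shows that the best of these bounds is exact and specifies a mechanism that attains it.

\begin{theorem}\label{thm:opt}
Consider the general model of Section \ref{sec:form} under Assumption \ref{as:rep}, with arbitrary type distributions. For every $\eps\ge0$, the function $W_\eps$ attains its minimum on $\mathcal L$. Let $\Lambda_\eps$ be any minimizer.
\begin{enumerate}[(i)]
\item \textbf{Revenue:} The optimal revenue is attained, and
\[
\OPT=\min_{\Lambda\in\mathcal L}W_0(\Lambda).
\]
Every optimal mechanism almost surely selects maximizers of $G_t$ in the dynamic program with flow $\Lambda_0$ and $\eps=0$.
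\item \textbf{Allocations:} For every $\eps>0$, the rule $q^{\Lambda_\eps,\eps}$ in \eqref{eq:logit} is implementable. As $\eps\downarrow0$, these rules converge to an implementable rule $q^*$, in total variation of the joint law of cohort sizes, supplies, types and allocations.
\item \textbf{Payments:} With its largest payments, $q^{\Lambda_\eps,\eps}$ gives a BIC and IR mechanism with revenue at least $\OPT-\eps M$ for $\eps>0$. With its largest payments, $q^*$ gives a BIC and IR mechanism with revenue $\OPT$. Up to almost sure agreement, $q^*$ is the unique optimal allocation rule of maximum entropy.
\end{enumerate}
\begin{proof}
See Appendix \ref{app:opt}.
\end{proof}
\end{theorem}

\begin{remark}
The proof expresses $W_\eps$ as a supremum of affine functions of $\Lambda$, so finding $\Lambda_\eps$ is a convex problem. We do not claim a closed form for the flow or a polynomial-time algorithm.
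\end{remark}

The following corollary identifies when the zero flow suffices.

\begin{corollary}\label{cor:zero}
In the basic model, consider type distributions in which every level has positive probability and the conditional densities are positive exactly on a common interval $[\theta^{\min},\theta^{\max}]$. Let $\bar w(\theta,j)$ be the virtual valuation of level $j$ under the zero flow. Call such a distribution \emph{aligned} if $\bar w(\theta,j)^+$ is non-decreasing in $j$ for every $\theta$.
\begin{enumerate}[(i)]
\item If every cohort has an aligned distribution, then $\OPT=W_0(0)$, and $q^{0,0}$ with threshold payments is optimal.
\item If a distribution is not aligned, then $\OPT<W_0(0)$ in some two-period market whose first cohort has that distribution.
\end{enumerate}
\begin{proof}
See Appendix \ref{app:zero}.
\end{proof}
\end{corollary}

The hazard rate condition of \cite{NN20} makes ironing unnecessary and implies alignment. Part (i) then gives the mechanism of \cite[Theorem 1]{NN20}, up to ties.

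\subsection{Example}
Take the basic model with $k=2$, any horizon and any cohort sizes, and suppose that only variety 1 is ever supplied. The two levels are equally likely. Put $y=1-\theta$, and let the probability of a valuation above $\theta$ be $y^2$ at level 1 and $y$ at level 2. The ordinary virtual valuations are $\theta-y/2$ and $\theta-y$, so the distribution is not aligned.

At each position, send flow from level 2 to level 1 with $\Lambda((\theta,1])=m\,y^2/(1+2y)$, where $m$ is the common mass of the two labels. The flow has mass $m/3$ and is feasible. Formula \eqref{eq:wsmooth} gives the same function at both levels,
\[
\theta-\frac{y(1+y)}{1+2y},
\]
which increases in $\theta$ and needs no ironing. It is also the ordinary virtual valuation of the pooled distribution. The mechanism that ignores reported levels, runs the dynamic program on this function and charges thresholds therefore earns $W_0(\Lambda)$. Hence it is optimal.

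\section{The Revenue of Threshold Mechanisms}
In the example a threshold mechanism is still optimal. We now determine how far such mechanisms can fall short in the basic model.

A \emph{threshold mechanism} is a deterministic mechanism in which each consumer faces prices $\infty\ge p_1\ge\cdots\ge p_k\ge0$. The prices may depend on the history and on other consumers' reports, but not on the consumer's own report. A report $(r,j)$ is served if $r>p_j$ and is not served if $r<p_j$. The consumer pays $p_j$ if served and nothing otherwise. Let $\THR$ be the supremum of the revenue of threshold mechanisms.

Let $\PUB$ be the supremum over all randomized mechanisms that satisfy \eqref{eq:bic} conditionally on every realization of the supply received up to the consumer's arrival. In a threshold mechanism, truthful reporting is optimal and individually rational whatever the history and the other reports. Thus $\THR\le\PUB\le\OPT$.

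\begin{theorem}\label{thm:gap}
Consider the basic model under Assumption \ref{as:rep}, with $k\ge2$.
\begin{enumerate}[(i)]
\item For arbitrary type distributions,
\[
\OPT\le384\ln(2k)\cdot\THR .
\]
If the supplies $X_t^j$ are deterministic, then $\OPT\le512\cdot\THR$. Both guarantees are achieved by posting prices to one consumer at a time.
\item Let $k=2^d-1$ with $d\ge2$. There is a market with $T=1$, a fixed number of consumers and positive conditional densities on $[0,1]$, in which a deterministic BIC and IR mechanism earns at least
\[
\frac{d-1}{20}\cdot\PUB>0 .
\]
\end{enumerate}
Consequently, the worst-case values of $\OPT/\THR$ and $\OPT/\PUB$ are both $\Theta(\log k)$.
\begin{proof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}
\end{theorem}

The gain in (ii) has a simple source. A consumer who does not know which variety is in stock lowers its chance of service by understating its flexibility. The seller uses this risk to separate high valuations from low ones. Once the stock is disclosed, the risk disappears.

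\section{Conclusion}
We characterized an optimal mechanism for flexible consumers and stochastic supply, for independent types with arbitrary distributions of bounded non-negative valuations. The characterization extends to patient consumers, private arrival times within known cohorts, and demands for bundles. For impatient consumers with nested flexibility, we showed that using threshold mechanisms or disclosing the supply costs a factor $\Theta(\log k)$ in the worst case.

Our results assume that flexibility cannot be over-reported, and removing this assumption remains open. It would also be interesting to extend Theorem \ref{thm:gap} to patient consumers and to reduce its constants, which we have not optimized.

\appendices

\section{Proof of Lemma \ref{lem:bic}}\label{app:bic}
(i) Put $U_\sigma(z)=\sup_{r\in\Theta_\sigma}(zQ_\sigma(r)-P_\sigma(r))^+$. By \eqref{eq:bic} this equals the truthful utility on $\Theta_\sigma$. It is a supremum of affine functions with slopes in $[0,1]$, so it is finite, convex, non-decreasing and 1-Lipschitz. Taking $r=\theta$ gives \eqref{eq:sub}, and \eqref{eq:bic} gives \eqref{eq:ord}.

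(ii) For $\sigma\in\Sigma$ choose a set $Z_\sigma\subseteq\Theta_\sigma$ of full measure on which \eqref{eq:sub} holds, and put $P_\sigma(\theta)=\theta Q_\sigma(\theta)-U_\sigma(\theta)$ there. For other labels let $Z_\sigma=\emptyset$. Call a report with label $\sigma$ \emph{exceptional} if its valuation is not in $Z_\sigma$. For every label $\sigma$, let $K_\sigma$ be the closure of
\[
\{(0,0)\}\cup\{(Q_\tau(r),P_\tau(r)):\tau\preceq\sigma,\ r\in Z_\tau\}.
\]
These sets are compact, and $K_\tau\subseteq K_\sigma$ for $\tau\preceq\sigma$. For \eqref{eq:bic} it suffices to give each report with valuation $\theta$ and label $\sigma$ an interim outcome that maximizes $\theta Q-P$ over $(Q,P)\in K_\sigma$.

A non-exceptional report already has such an outcome. Indeed, $U_\sigma\ge0$, and for $\theta\in Z_\sigma$, $\tau\preceq\sigma$ and $r\in Z_\tau$,
\[
\theta Q_\tau(r)-P_\tau(r)=U_\tau(r)+(\theta-r)Q_\tau(r)\le U_\tau(\theta)\le U_\sigma(\theta).
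\]
For an exceptional report, select the maximizer $(\hat Q,\hat P)$ with the largest first coordinate. Since $\hat Q$ is non-decreasing in $\theta$, this selection is Borel.

We check that $\hat Q$ can be delivered. Suppose that the seller follows $q$ until a report with label $\sigma$ arrives, then stops serving all other consumers and serves this one at the first opportunity. Let $\bar Q_\sigma$ be the resulting probability of service. Compare this run with the run of $q$ in which the same consumer reports a label $\tau\preceq\sigma$. The two runs coincide before the arrival time of $\sigma$. From then until the consumer is served, the first run has at least as much stock. Every delivery acceptable for $\tau$ is acceptable for $\sigma$. Hence $Q_\tau(r)\le\bar Q_\sigma$, and so $\hat Q\le\bar Q_\sigma$.

Now modify $q$ at the first exceptional report, ordering simultaneous reports by position. The seller stops serving all other consumers. With probability $\hat Q/\bar Q_\sigma$ (zero if $\bar Q_\sigma=0$) it serves this consumer at the first opportunity, and otherwise it serves nobody. Truthful reports are almost surely non-exceptional. The new rule therefore agrees with $q$ almost surely, and every report has its intended service probability.

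Finally, consider a report whose intended outcome is $(Q,P)$. If $P>0$, then $\theta Q\ge P$, and we charge $P/Q\le\theta$ upon service. If $P\le0$, we pay the consumer $-P$ outright. The expected payment is $P$, and the realized utility of a truthful consumer is non-negative.

\section{Proof of Lemma \ref{lem:iron}}\label{app:iron}
Fix $\sigma\in\Sigma$ and drop the indices $\sigma$ and $\Lambda$.

(i) The function $\bar R$ is the upper boundary of the convex hull of the compact set
\[
C=\{(u,R(u,p)):(u,p)\in\Gamma\}.
\]
It is concave and upper semicontinuous on $[0,1]$, hence continuous and absolutely continuous. If $(1,p)\in\Gamma$, then $p\ge\max\Theta$. The outflow is supported on $\Theta$, so $R(1,p)\le0$, with equality at $p=1$. Thus $\bar R(1)=0$.

If $\theta$ is an atom, the points of $C$ with $F(\theta-)<u<F(\theta)$ form an open line segment. None of them is extreme in the convex hull, so $\bar R$ is affine on $[F(\theta-),F(\theta)]$. Let $F^{-1}$ be the quantile function. It follows that $w(F^{-1}(u))=-\bar R'(u)$ for almost every $u$. This proves integrability, and monotonicity follows from concavity. Moreover, for every upper interval $I\subseteq[0,1]$ with $\mu(I)=m(1-u)$,
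\begin{equation}\label{eq:tail}
\int_I w\,d\mu=-m\int_u^1\bar R'(v)\,dv=m\bar R(u).
\end{equation}

(ii) Let $U'_-$ be the left derivative of $U$. For $y\in(0,1]$ put
\[
p(y)=\sup\big(\{0\}\cup\{z\in(0,1]:U'_-(z)<y\}\big),\qquad u(y)=\mu(\{Q<y\})/m .
\]
Writing $U'_-$ as the integral of its level sets gives
\begin{equation}\label{eq:layer}
U(z)=U(0)+\int_0^1(z-p(y))^+\,dy .
\end{equation}
By \eqref{eq:sub}, for $\mu$-almost every $\theta$,
\begin{equation}\label{eq:sandwich}
\one\{\theta>p(y)\}\le\one\{Q(\theta)\ge y\}\le\one\{\theta\ge p(y)\}.
\end{equation}
Hence $\{Q\ge y\}$ is an upper interval up to a null set, $(u(y),p(y))\in\Gamma$, and
\[
\int\big[\theta\,\one\{Q(\theta)\ge y\}-(\theta-p(y))^+\big]\,\mu(d\theta)=m\,p(y)(1-u(y)).
\]
Integrating over $y$, the contribution of this label to $L$ is
\begin{equation}\label{eq:contrib}
\int(\theta Q-U)\,d\mu+\int U\,d\Delta
=m\int_0^1R(u(y),p(y))\,dy-U(0)\big(m-\Delta([0,1])\big).
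\end{equation}
The subtracted term is non-negative because $\Lambda$ is feasible. So \eqref{eq:contrib} is at most $m\int_0^1\bar R(u(y))\,dy$. By \eqref{eq:tail} and Fubini's theorem, this equals $\int wQ\,d\mu$. Summing over labels proves (ii).

(iii) Define $u(y)$ as above. Since $Q$ is a non-decreasing function of $w$, the set $\{Q\ge y\}$ is, up to a null set, an upper interval and a union of level sets of $w$. Thus $u(y)$ is not interior to an interval on which $\bar R$ is affine. The point $(u(y),\bar R(u(y)))$ is then extreme in the convex hull of $C$, so it belongs to $C$.

Let $p(y)$ be the largest price with $(u(y),p(y))\in\Gamma$ and $R(u(y),p(y))=\bar R(u(y))$. The function $u(\cdot)$ is non-decreasing, and $u<u'$ implies $p\le p'$ for $(u,p),(u',p')\in\Gamma$. Hence $p(\cdot)$ is non-decreasing. Define $U$ by \eqref{eq:layer} with $U(0)=0$.

Upper intervals are nested, so $(u(y),p(y))\in\Gamma$ implies \eqref{eq:sandwich} for almost every $\theta$. By Fubini's theorem, almost every $\theta$ satisfies \eqref{eq:sandwich} for almost every $y$. For these $y$, the number $\one\{Q(\theta)\ge y\}$ is a subgradient of $z\mapsto(z-p(y))^+$ at $\theta$. Integrating over $y$ gives \eqref{eq:sub}, so the pair is admissible. Identity \eqref{eq:contrib} holds for this choice of $p(\cdot)$ as well, and its right side now equals $m\int_0^1\bar R(u(y))\,dy=\int wQ\,d\mu$.

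\section{Proof of Lemma \ref{lem:dp}}\label{app:dp}
(i) All expectations are finite by Lemma \ref{lem:iron}(i), since there are finitely many positions. For any rule $q$, taking expectations in \eqref{eq:G} and summing over $t$ gives
\[
J^\Lambda(q)=W_\eps(\Lambda)+\sum_t\E\big[G_t(H_t,A_t)-V_t(H_t)\big].
\]
For $\eps=0$, each summand is non-positive and vanishes exactly when $A_t$ is almost surely a maximizer. For $\eps>0$, substituting \eqref{eq:logit} gives
\[
J^\Lambda(q)+\eps\Ent(q)=W_\eps(\Lambda)-\eps\sum_t\E\Big[\mathrm{KL}\big(q_t(\cdot\,|\,H_t)\,\big\|\,q_t^{\Lambda,\eps}(\cdot\,|\,H_t)\big)\Big],
\]
where $\mathrm{KL}$ is relative entropy. It is non-negative and vanishes only for equal distributions. This proves (i). The same calculation shows that $q^{\Lambda,\eps}$ is optimal from any intermediate history onward.

(ii) Fix $\sigma=(i,b)$. The program depends on the valuation $\theta$ reported by $i$ only through $z=w_\sigma^\Lambda(\theta)$. The law of the rest of the history at time $t^A(b)$ does not depend on $z$. From that time on, the rule maximizes $zQ+B$ over continuation rules. Here $Q$ is the probability of serving $i$, and $B$ is the expected remaining virtual surplus of the others plus $\eps$ times the remaining entropy. The set of attainable pairs $(Q,B)$ does not depend on $z$. Adding the optimality inequalities for two values $z$ and $z'$ yields $(z-z')(Q(z)-Q(z'))\ge0$.

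\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
For $\eps\ge0$ consider the problem
\begin{equation}\label{eq:primal}
\OPT_\eps=\sup\{\Rev(q,U)+\eps\Ent(q):(q,U)\text{ is ordered}\}.
\end{equation}
Its value is finite, and $\OPT_0=\OPT$ by Lemma \ref{lem:bic}.

\textbf{Step 1: Convexity.} Let $\omega$ collect all cohort sizes, supplies and types. Let $\mathcal F_t$ be generated by the cohort sizes, supplies and truthful reports up to time $t$. Represent a rule by
\[
x(A_{1:T}\,|\,\omega)=\prod_t q_t(A_t\,|\,h_t).
\]
Almost surely, $x(\cdot\,|\,\omega)$ is a probability vector supported on the sequences feasible at $\omega$. Its marginal on $A_{1:t}$ is $\mathcal F_t$-measurable for each $t$. Conversely, any $x$ with these properties comes from a rule: take ratios of successive marginals, and use the empty allocation where this does not define a distribution on $\mathcal S(h_t)$. Up to almost sure agreement, rules thus form a closed, bounded and convex set in the Hilbert space of square-integrable vector functions of $\omega$. This set is weakly sequentially compact.

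Each map $x\mapsto Q_\sigma\in L^2(\mu_\sigma)$ is linear and bounded, being a conditional expectation. So the admissible pairs $(x,U)$ form a convex set $\mathcal K$, on which $\Rev$ is affine. Also $\Ent(x)=-\E\sum_{A_{1:T}}x\ln x$. This functional is continuous and concave, hence weakly upper semicontinuous. Since $(v\ln v)''\ge1$ on $(0,1]$,
\begin{equation}\label{eq:strong}
\Ent\Big(\frac{x+x'}2\Big)\ge\frac{\Ent(x)+\Ent(x')}2+\frac18\|x-x'\|^2 .
\end{equation}

\textbf{Step 2: Compactness.} Take a sequence of ordered pairs whose revenues are bounded below. The integrals $\int U_\sigma\,d\mu_\sigma$ are bounded, so the 1-Lipschitz functions $U_\sigma$ are uniformly bounded. Along a subsequence, $U$ converges uniformly and $x$ converges weakly. For each rational $z$, the almost everywhere inequality in \eqref{eq:sub} is preserved by this convergence. Continuity extends it to all $z$. The remaining conditions are preserved by uniform convergence, so the limit is an ordered pair. The revenues converge to its revenue, and its entropy is at least the limit superior of the entropies. In particular, \eqref{eq:primal} has a solution for every $\eps\ge0$.

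\textbf{Step 3: Duality.} We use the Lagrange duality theorem \cite[Section 8.6, Theorem 1]{Lue69} in the following form. Let $f$ be a real-valued concave function on a convex set $\mathcal K$. Let $g$ be an affine map from $\mathcal K$ to a normed space ordered by a convex cone. Suppose that $g$ takes some value in the interior of the cone and that $\sup\{f:g\ge0\}$ is finite. Then this supremum equals $\min_{\Lambda}\sup_{\mathcal K}(f+\langle\Lambda,g\rangle)$, where $\Lambda$ ranges over non-negative continuous linear functionals, and the minimum is attained.

Take $f=\Rev+\eps\Ent$ and $g=(U_\sigma-U_\tau)_{\tau\prec\sigma}$, with values in $\prod_{\tau\prec\sigma}C(\Theta_\sigma)$. The rule that serves nobody, together with the constant functions $U_\sigma=|\{\tau\in\Sigma:\tau\prec\sigma\}|$, is admissible and has $g\ge1$ in every component. The interior condition therefore holds. By the Riesz representation theorem, the non-negative functionals are exactly the flows. Hence
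\[
\OPT_\eps=\min_{\Lambda}\ \sup_{(x,U)\in\mathcal K}\{L(x,U,\Lambda)+\eps\Ent(x)\}.
\]
If there are no comparable labels, this holds trivially with the empty flow.

If $\Delta_\sigma([0,1])>m_\sigma$ for some $\sigma$, adding constants to $U_\sigma$ makes the inner supremum infinite. If $\Lambda\in\mathcal L$, it is at most $W_\eps(\Lambda)$ by Lemmas \ref{lem:iron}(ii) and \ref{lem:dp}(i). By Lemmas \ref{lem:dp}(ii) and \ref{lem:iron}(iii), the rule $q^{\Lambda,\eps}$ attains this bound for a suitable $U$. Therefore $\OPT_\eps=\min_{\Lambda\in\mathcal L}W_\eps(\Lambda)$, and the minimum is attained.

\textbf{Step 4: The optimal rules.} Let $(x^\eps,U^\eps)$ be any solution of \eqref{eq:primal}. Then
\[
\OPT_\eps\le L(x^\eps,U^\eps,\Lambda_\eps)+\eps\Ent(x^\eps)\le J^{\Lambda_\eps}(x^\eps)+\eps\Ent(x^\eps)\le W_\eps(\Lambda_\eps)=\OPT_\eps .
\]
So $x^\eps$ is a maximizer in Lemma \ref{lem:dp}(i). For $\eps=0$, this and Lemma \ref{lem:bic} complete the proof of (i). For $\eps>0$, it shows that $x^\eps$ represents $q^{\Lambda_\eps,\eps}$, which is therefore implementable. The family $U^\eps$ gives its largest payments, since it is optimal for the fixed rule $x^\eps$. Moreover,
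\[
\Rev(x^\eps,U^\eps)\ge\OPT_\eps-\eps M\ge\OPT-\eps M .
\]

\textbf{Step 5: Convergence.} The solutions of \eqref{eq:primal} for $\eps=0$ form a convex set. By Step 2, one of them, $(x^*,U^*)$, has maximum entropy. By \eqref{eq:strong}, $x^*$ is unique. For $\eps>0$ we have
\[
\OPT+\eps\Ent(x^\eps)\ge\Rev(x^\eps,U^\eps)+\eps\Ent(x^\eps)\ge\OPT+\eps\Ent(x^*),
\]
so $\Ent(x^\eps)\ge\Ent(x^*)$. By Steps 2 and 4, every sequence $\eps\downarrow0$ has a subsequence along which $(x^\eps,U^\eps)$ converges to an ordered pair with revenue $\OPT$ and entropy at least $\Ent(x^*)$. Thus $x^\eps\to x^*$ weakly. By \eqref{eq:strong},
\[
\frac18\|x^\eps-x^*\|^2\le\Ent\Big(\frac{x^\eps+x^*}2\Big)-\Ent(x^*).
\]
The right side has limit superior at most zero by weak upper semicontinuity. So $x^\eps\to x^*$ in norm, which implies convergence of the joint laws in total variation. Let $q^*$ be a rule represented by $x^*$. The pair $(q^*,U^*)$ is ordered and has revenue $\OPT$, and Lemma \ref{lem:bic}(ii) completes the proof of (ii) and (iii).

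\section{Proof of Corollary \ref{cor:zero}}\label{app:zero}
For the zero flow, $\bar R(u)\le1-u$ and $\bar R(1)=0$, so $\bar w\le1$ by concavity. By the convention following \eqref{eq:w}, $\bar w(\cdot,j)^+$ is therefore non-decreasing on all of $[0,1]$, and it vanishes on $[0,\theta^{\min}]$.

(i) In the basic model, the expectation in \eqref{eq:G} depends only on the remaining stock. It is non-decreasing in that stock, because goods can be left unused. For a set $S$ of current consumers, let $g(S)$ be the largest value of $G_t$ among allocations that serve exactly $S$, or $-\infty$ if there is none. The rule $q^{0,0}$ serves the first maximizer of $g$. Smaller sets come first, so every served consumer has a positive virtual valuation.

Suppose that a served consumer raises its reported valuation or level. By alignment, its virtual valuation does not fall, and no allocation becomes infeasible. Thus $g(S)$ does not fall for sets containing the consumer and is unchanged for the other sets. The consumer is still served. Hence there are thresholds $p_1\ge\cdots\ge p_k\ge\theta^{\min}$, independent of its report, above which it is served and below which it is not.

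Charging these thresholds gives a BIC and IR mechanism with utilities $U_\sigma(\theta)=\int_{\theta^{\min}}^\theta Q_\sigma(z)\,dz$ on the support. By Lemmas \ref{lem:dp} and \ref{lem:iron}(iii), some admissible pair $(q^{0,0},\tilde U)$ has revenue $W_0(0)$. On the support, \eqref{eq:sub} gives $\tilde U_\sigma=U_\sigma+\tilde U_\sigma(\theta^{\min})\ge U_\sigma$. The threshold mechanism therefore earns at least $W_0(0)\ge\OPT$.

(ii) There are a level $j$ and an interior valuation $\theta_0$ with $\bar w(\theta_0,j)>\bar w(\theta_0,j+1)^+$. Choose $v$ strictly between these two numbers so that neither virtual valuation equals $v$ with positive probability. Then $v\in(0,1)$. For $l\in\{j,j+1\}$, let $p_l\in[\theta^{\min},\theta^{\max}]$ be the cutoff at which $\bar w(\cdot,l)$ passes $v$. By right continuity, $p_j\le\theta_0<p_{j+1}$.

Supply one good of variety 1 at time 1 and nothing else. Let each cohort have one consumer, and let the second consumer have valuation $v$ and level 1 with certainty. Its virtual valuation is $v$.

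Suppose that an ordered pair has revenue $W_0(0)$. By Lemmas \ref{lem:iron}(ii) and \ref{lem:dp}(i), a first consumer of level $l\in\{j,j+1\}$ is served exactly when $\theta>p_l$, up to a null set. Equality in Lemma \ref{lem:iron}(ii) forces $U_{j+1}(0)=0$, by \eqref{eq:contrib}. Then \eqref{eq:sub} gives $U_{j+1}(p_{j+1})=0$, whereas $U_j(p_{j+1})\ge p_{j+1}-p_j>0$. This contradicts \eqref{eq:ord}. Since $\OPT$ is attained, $\OPT<W_0(0)$.

\section{Proof of Theorem \ref{thm:gap}(i)}\label{app:upper}
Fix an optimal mechanism as a benchmark. Consider a type with valuation $\theta$ and interim outcome $(Q,P)$ at a given position. Define its \emph{unit price} to be $\pi=P/Q$ if $P>0$, and $\pi=0$ otherwise. By IR, $\pi\le\theta$. Let
\[
\rho=\sum_\sigma\int P_\sigma^+\,d\mu_\sigma\ \ge\ \OPT .
\]

\textbf{Step 1: Reserves and prices.} Number the goods within each batch $X_s^l$. Good $g=(s,l,h)$ is \emph{supplied} if $X_s^l\ge h$. Let $e_g$ be the probability of this event, and ignore goods with $e_g=0$. Let the benchmark hand out goods of the same variety in a fixed order. Whenever it serves a consumer, credit that consumer's unit price to the good used. For $t\ge s$, let $\rho_{g,t,n}$ be the expectation of the credit given to $g$ at time $t$, multiplied by $\one\{N_t=n\}$. Put $\rho_g=\sum_{t,n}\rho_{g,t,n}$, so that $\sum_g\rho_g=\rho$. At time $t$, when $N_t=n$, give good $g$ the \emph{reserve}
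\[
\frac1{64e_g}\Big(\rho_g+\frac{\rho_{g,t,n}}{\lambda_t(n)}\Big).
\]
For any mechanism, let $\gamma_g$ be the probability that $g$ is sold, given that it is supplied. Let $\gamma_{g,t,n}$ be the probability that it is sold at time $t$, given that it is supplied and $N_t=n$. The expected total reserve of the goods sold is then
\begin{equation}\label{eq:res}
\frac1{64}\sum_{g,t,n}\rho_{g,t,n}(\gamma_g+\gamma_{g,t,n})\ \le\ \frac{\rho}{32}.
\end{equation}

Our mechanism approaches the consumers of each cohort in order. For the current consumer, let $c_j$ be the least reserve of a good in stock with variety at most $j$, or $\infty$ if there is none. Thus $c_1\ge\cdots\ge c_k$. Among non-increasing vectors $p\in[0,\infty]^k$ with $p_j\ge c_j$ for all $j$, post one that maximizes the expected \emph{markup}
\begin{equation}\label{eq:markup}
\sum_j(p_j-c_j)\Pr(b_i=j,\ \theta_i\ge p_j).
\end{equation}
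Terms with $p_j>1$ are zero. The objective is upper semicontinuous on a compact set, so a maximizer exists. Only finitely many vectors $c$ can occur. A report $(r,j)$ with $r\ge p_j$ receives an acceptable good of reserve $c_j$ at price $p_j$.

This is a threshold mechanism. Its revenue is $\mathrm{Res}+\mathrm{Mark}$, the expected total reserve of the goods it sells plus its expected total markup. From now on, $\gamma$ refers to this mechanism. Call $g$ \emph{heavy} for $(t,n)$ if $\gamma_g+\gamma_{g,t,n}>1/2$, and \emph{light} otherwise. Let $\rho^H$ be the sum of $\rho_{g,t,n}$ over heavy triples. The left side of \eqref{eq:res} shows that
\begin{equation}\label{eq:heavy}
\rho^H\le128\,\mathrm{Res}.
\end{equation}

\textbf{Step 2: Light goods are often in stock.} Fix a position $i=(t,n,\ell)$ and condition on $N_t=n$. The vector $c$ faced by $i$ is independent of its type. Let $\Phi_j(z)=\Pr(c_j\le z)$. Consider the light goods with supply time at most $t$, variety at most $j$ and reserve at most $z$. Let $S_j(z)$ be the probability that at least one of them is supplied. This is non-decreasing in $j$ and $z$. We claim that
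\begin{equation}\label{eq:avail}
\Phi_j(z)\ge S_j(z)/6 .
\end{equation}

From each batch keep only the lowest-numbered such good. This does not change the event defining $S_j(z)$, and the kept goods are supplied independently. Let $e$ be the sum of their probabilities $e_g$. Then $S_j(z)\le\min(1,e)$, and we may assume $e>0$.

Let $Z$ count the kept goods that are in stock when $i$ is approached. The supplies and the sales before time $t$ are jointly independent of $N_t$. Hence a supplied light good has already been sold with conditional probability at most $\gamma_g+\gamma_{g,t,n}\le1/2$. It follows that $\E Z\ge e/2$. Two goods can both be in stock only if both were supplied, so $\E Z^2\le\E Z+e^2$. By the Cauchy--Schwarz inequality,
\[
\Phi_j(z)\ge\Pr(Z>0)\ge\frac{(\E Z)^2}{\E Z+e^2}\ge\frac{e}{2+4e}\ge\frac{\min(1,e)}6 .
\]

\textbf{Step 3: Uncovered types.} Call a type $(\theta,j)$ at this position \emph{covered} if $P>0$ and $Q\le2S_j(\pi/8)$. Let $\rho^C$ be the contribution of covered types to $\rho$, summed over all positions.

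Consider an uncovered type with $P>0$. The supply is independent of the type. So the benchmark gives it a light good of reserve at most $\pi/8$ with probability at most $S_j(\pi/8)<Q/2$. With probability at least $Q/2$, it receives a good that is heavy or has reserve above $\pi/8$. Therefore
\[
P=\pi Q\le2\,\E\big[\pi\,\one\{\text{it receives a heavy good}\}\big]+16\,\E\big[\text{reserve of the good it receives}\big],
\]
where the reserve counts as zero if it is not served. Integrate over these types, sum over positions, and apply \eqref{eq:res} to the benchmark. This gives $\rho-\rho^C\le2\rho^H+\rho/2$. With \eqref{eq:heavy},
\begin{equation}\label{eq:split}
\rho\le2\rho^C+512\,\mathrm{Res}.
\end{equation}

\textbf{Step 4: Covered types.} Return to the fixed position. We construct random prices that are feasible in \eqref{eq:markup} and independent of the consumer's type. The posted prices maximize \eqref{eq:markup} for each $c$, so they earn at least the expected markup of these random prices.

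For $s>0$ define
\[
\psi_j(s)=\sup\ Q'\,(1-\pi'/s)^+ ,
\]
where the supremum is over the service probabilities and unit prices $(Q',\pi')$ of covered types of level at most $j$. It is zero if there are no such types. Then $\psi_j(s)\in[0,1]$, and it is non-decreasing in $j$ and $s$.

Let $(\theta,j)$ be covered. By BIC, $\psi_j(\theta)=Q(1-\pi/\theta)$. Also $\psi_j(2\theta)\ge Q(1-\pi/(2\theta))$. Thus the interval $I=(\psi_j(\theta),\psi_j(2\theta)]$ has length
\begin{equation}\label{eq:len}
|I|\ge\frac{P}{2\theta}.
\end{equation}
Only types with $\pi'<2\theta$ contribute to $\psi_j(2\theta)$. Since they are covered, \eqref{eq:avail} gives
\begin{equation}\label{eq:cap}
\psi_j(2\theta)\le2S_j(\theta/4)\le12\,\Phi_j(\theta/4).
\end{equation}

For a random variable $\alpha>0$ to be specified, use the prices
\[
p_l=\max\Big\{c_l,\ \tfrac12\inf\{s>0:\psi_l(s)\ge\alpha\}\Big\},\qquad l=1,\ldots,k.
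\]
They are non-increasing in $l$, and all markups are non-negative. If $\alpha\in I$ and $c_j\le\theta/4$, then $p_j\in[\theta/2,\theta]$. The covered type then buys with a markup of at least $\theta/4$. Its expected markup is thus at least
\begin{equation}\label{eq:event}
\frac\theta4\,\Pr\big(\alpha\in I,\ c_j\le\theta/4\big).
\end{equation}

It remains to couple one variable $\alpha$ with all $k$ reserves. Let $\xi$ be uniform on $(0,1)$ and independent of everything else, and put
\[
u_l=(1-\xi)\,\Phi_l(c_l-)+\xi\,\Phi_l(c_l),\qquad u=\min_l u_l ,
\]
where $\Phi_l(\infty)=1$. Each $u_l$ is uniform on $[0,1]$. For each $z$, the inequality $u_l\le\Phi_l(z)$ almost surely implies $c_l\le z$. Given $c$ and $\xi$, draw $\alpha$ with density $1/(a\ln(2k))$ on $a\in[12u,24ku]$. For every $a\in(0,1]$, a union bound gives
\[
\Pr\Big(u_j\le\frac a{12},\ u\ge\frac a{24k}\Big)\ge\frac a{12}-k\cdot\frac a{24k}=\frac a{24}.
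\]
On this event $a\in[12u,24ku]$. By \eqref{eq:cap}, the conditions $\alpha\in I$ and $u_j\le\alpha/12$ almost surely imply $c_j\le\theta/4$. Hence
\[
\Pr\big(\alpha\in I,\ c_j\le\theta/4\big)\ge\int_I\frac a{24}\cdot\frac{da}{a\ln(2k)}=\frac{|I|}{24\ln(2k)}.
\]
By \eqref{eq:len} and \eqref{eq:event}, each covered type yields an expected markup of at least $P/(192\ln(2k))$. Summing over types and positions gives $\rho^C\le192\ln(2k)\,\mathrm{Mark}$. Since $384\ln(2k)>512$ for $k\ge2$, \eqref{eq:split} yields
\[
\OPT\le384\ln(2k)\,(\mathrm{Mark}+\mathrm{Res}).
\]

\textbf{Step 5: Deterministic supply.} In this case $S_j$ takes only the values 0 and 1. A covered type has $Q>0$, so $S_j(\pi/8)=1$, and \eqref{eq:avail} gives $\Phi_j(\theta/4)\ge1/6$. Take $\alpha$ uniform on $(0,1)$ and independent of $c$. Then \eqref{eq:event} is at least $P/48$, and \eqref{eq:split} gives $\OPT\le96\,\mathrm{Mark}+512\,\mathrm{Res}\le512\,\THR$.

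\section{Proof of Theorem \ref{thm:gap}(ii)}\label{app:lower}
\textbf{Step 1: The market.} Number the $k=2^d-1$ nodes of a complete binary tree in preorder. The subtree rooted at node $a$ is then an interval $I_a=\{a,\ldots,j(a)\}$. Counting pairs of a node and one of its ancestors, the node itself included, gives
\begin{equation}\label{eq:tree}
\sum_a|I_a|=\sum_{h=1}^dh\,2^{h-1}\ge(d-1)k .
\end{equation}
There are $n=\sum_{a=1}^k4^a$ consumers. Each independently belongs to \emph{group} $a$ with probability $4^a/n$. A member of group $a$ has level $j(a)$ and valuation $z4^{-a}$, where $z$ is uniform on $[1,2]$. Put $\delta=k^{-2}$. Independently for each $l$, the supply of variety $l$ is $3\cdot4^l$ with probability $\delta$, and zero otherwise. We make the densities positive in Step 4.

\textbf{Step 2: A mechanism with concealed supply.} Give a report $(r,c)$ the \emph{ticket} $a$ that maximizes
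\begin{equation}\label{eq:ticket}
|I_a|\,\big(r-4^{-a}/2\big)\qquad\text{subject to }j(a)\le c .
\end{equation}
Break ties by a fixed order, and give no ticket if no ticket has a positive value. The holder of ticket $a$ is served, at price $4^{-a}/2$, exactly when both of the following hold:
\begin{itemize}
\item exactly one variety $l$ is in stock, and $l\in I_a$;
\item for every $a'$, fewer than $2\cdot4^{a'}$ of the \emph{other} consumers hold ticket $a'$.
\end{itemize}
If anyone is served, at most $2\cdot4^a$ consumers hold ticket $a$, for every $a$. Served tickets satisfy $a\le l\le j(a)$. Thus variety $l$ is acceptable to their holders, and at most $\sum_{a\le l}2\cdot4^a\le3\cdot4^l$ goods are needed. The mechanism is feasible.

The probability that a given variety is the only one in stock is $\eta=\delta(1-\delta)^{k-1}\ge2\delta/3$. Let $\kappa$ be the probability of the second condition, which does not depend on the consumer's own report. Ticket $a$ is served with probability $\eta\kappa|I_a|$. So \eqref{eq:ticket} selects the best option available to a truthful consumer, and the mechanism is BIC and IR. This argument holds for any type distribution.

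A truthful member of group $a$ with valuation $\theta$ gets ticket $a$. Indeed, this ticket has value at least $|I_a|\theta/2$ in \eqref{eq:ticket}. A ticket $a'<a$ has price at least $2\cdot4^{-a}\ge\theta$. A ticket $a'>a$ with $j(a')\le j(a)$ belongs to a proper descendant of $a$, so $|I_{a'}|<|I_a|/2$.

The number of other consumers in group $a$ has mean and variance at most $4^a$. By Chebyshev's inequality, $\kappa\ge1-\sum_a4^{-a}\ge2/3$. Using \eqref{eq:tree}, the revenue is
\begin{equation}\label{eq:lb}
\sum_a4^a\cdot\eta\kappa|I_a|\cdot\frac{4^{-a}}2\ \ge\ \frac29\,(d-1)\,k\delta .
\end{equation}

\textbf{Step 3: Disclosed supply.} Consider any mechanism that is BIC and IR conditionally on the supply. Condition on $l$ being the only variety in stock. There are three kinds of groups.

Groups $a>l$ have valuations at most $4^{-l}/2$, and only $3\cdot4^l$ goods exist. By IR they pay at most $3/2$ in total, in expectation.

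Groups with $j(a)<l$ cannot be served, so their expected payments are at most zero.

The remaining groups are the ancestors of $l$, including $l$ itself. Fix a position and $z\in[1,2]$, and consider the types $(z4^{-a},j(a))$ of these groups. List those with positive conditional expected payment, in increasing order of $a$. Let $\theta_s$, $Q_s$ and $P_s$ be the valuation, service probability and payment of the $s$th type. Each type in the list can imitate the next one, and $\theta_{s-1}\ge4\theta_s$. Put $\beta_s=Q_s-P_s/\theta_s$, which is non-negative by IR, and put $\beta_0=1$. For $s\ge2$, BIC gives
\[
\beta_{s-1}\ge Q_s-\frac{P_s}{\theta_{s-1}}\ge\beta_s+\frac34\cdot\frac{P_s}{\theta_s}.
\]
The inequality between the outer terms also holds for $s=1$, because $Q_1\le1$. Telescoping gives $\sum_sP_s/\theta_s\le4/3$. Group $a$ has probability $4^a/n$, and $4^a=z/\theta_s$ for its listed type. So these groups pay at most $\frac43\,\E[z]/n=2/n$ per position, or $2$ in total.

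The conditional revenue is therefore at most $7/2$ when exactly one variety is in stock, an event of probability at most $k\delta$. Two or more varieties are in stock with probability at most $k^2\delta^2/2=\delta/2$. In that case IR bounds the revenue by the expected sum of all valuations, which is $3k/2$. With no stock the revenue is at most zero. Hence
\begin{equation}\label{eq:ub}
\PUB\le\frac72k\delta+\frac34k\delta=\frac{17}4k\delta .
\end{equation}
The ratio of the bounds \eqref{eq:lb} and \eqref{eq:ub} is $8(d-1)/153>(d-1)/20$.

\textbf{Step 4: Positive densities.} Replace each consumer's type, independently with probability $\zeta>0$, by a uniform element of $[0,1]\times\{1,\ldots,k\}$. The ticket mechanism remains BIC and IR, and it earns at least $(1-\zeta)^n$ times the bound in \eqref{eq:lb}. Step 3 still bounds the payments of the consumers who were not replaced, and the others pay at most $n\zeta$ in expectation. Also $\PUB>0$, since the seller can post a positive price to one consumer. For small enough $\zeta$ the ratio remains above $(d-1)/20$. This proves (ii). Other values of $k$ are handled by adding varieties that are never supplied.

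\end{document}
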